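# The Complexity of Most-General Why-Not Explanations over Derived Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Ten Cate, Civili, Sherkhonov and Tan explain a missing query answer by a tuple of concepts built from the database by selection, projection and intersection. They compute a most-general explanation in exponential time when concepts are compared on the given instance. When concepts are compared on all instances of the schema, their bound is doubly exponential and assumes that subsumption is in ExpTime. We improve both bounds and prove matching lower bounds.

In the instance-based setting, we give an $\tilde O(m\,n^{r-1})$ algorithm for inputs of size $n$, queries of arity $m$ and fixed schema arity $r\ge3$. The exponent is optimal under the Strong Exponential Time Hypothesis. For unbounded arity the problem is complete for $\mathrm{FP}^{\mathrm{NP}}[\mathrm{wit},\log]$.

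In the schema-based setting, the doubly exponential bound drops to a single exponential. Under functional dependencies, every explanation can be generalized to a most-general one in polynomial time. Recognizing most-general explanations is ExpTime-complete under inclusion dependencies, and undecidable when both kinds of dependencies are present. For views with comparisons it is $\Pi^P_3$-complete, or $\mathrm P^{\mathrm{NExpTime}}$-complete if views may be nested arbitrarily. We also show that concept subsumption under inclusion dependencies, whose complexity was left open, is ExpTime-complete.

## 1 Introduction and Results

A user who misses a tuple in a query result is often helped most by learning that a whole family of tuples is missing. The framework of ten Cate, Civili, Sherkhonov and Tan [7] makes this precise. An *explanation* is a tuple of concepts whose product contains the missing tuple and no actual answer. The preferred ones are the *most-general explanations* (MGEs).

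When no ontology is supplied, the concepts come from a language $L_{\mathbf S}$ of selections, projections and intersections over the schema $\mathbf S$. Ordering them by containment on the given instance $I$ yields the ontology $\mathcal O_I$. Ordering them by containment on all instances yields $\mathcal O_{\mathbf S}$.

The main algorithm of [7, Section 5.2] computes an MGE w.r.t. $\mathcal O_I$ in exponential time, and in polynomial time of unspecified degree for bounded schema arity. For $\mathcal O_{\mathbf S}$, MGEs are computed and recognized in 2ExpTime, provided that subsumption is in ExpTime [7, Section 5.3]. No lower bounds are given for these problems. The exact complexity for $\mathcal O_{\mathbf S}$ is left open, as is that of subsumption under inclusion dependencies. We know of no later improvement.

**Tight bounds:** We study the problems COMPUTE-ONE-MGE and CHECK-MGE of [7]. We add a third, GENERALIZE, which asks for an MGE that is at least as general as a given explanation. All results concern the full language $L_{\mathbf S}$. We write $n$ for the input size, $m$ for the query arity and $r$ for the maximum arity of a relation. The notation $\tilde O$ hides polylogarithmic factors.

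**Theorem 1.1.** *The following hold w.r.t. $\mathcal O_I$.*

1. *For every fixed $r\ge3$, all three problems can be solved in time $\tilde O(m\,n^{r-1})$.*
2. *Under the Strong Exponential Time Hypothesis (SETH), none of them can be solved in time $O(n^{r-1-\varepsilon})$, for any fixed $r\ge3$ and $\varepsilon>0$.*
3. *For unbounded $r$, COMPUTE-ONE-MGE and GENERALIZE are $\mathrm{FP}^{\mathrm{NP}}[\mathrm{wit},\log]$-complete, and CHECK-MGE is coNP-complete.*

*The lower bounds hold without integrity constraints, for a unary query with one answer.*

**Theorem 1.2.** *The following hold w.r.t. $\mathcal O_{\mathbf S}$, with no bound on $m$ or $r$.*

1. *On every class of schemas with subsumption in ExpTime, all three problems can be solved in exponential time. If the empty instance satisfies the constraints, COMPUTE-ONE-MGE can be solved in polynomial time.*
2. *Under functional dependencies (FDs), GENERALIZE and CHECK-MGE can be solved in polynomial time.*
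3. *Under inclusion dependencies (IDs), subsumption, GENERALIZE and CHECK-MGE can be solved in time $n^{O(r)}$, and each is ExpTime-hard.*
4. *For view definitions that may use comparisons, CHECK-MGE is $\Pi^P_3$-complete for UCQ views and for linearly nested UCQ views. It is $\mathrm P^{\mathrm{NExpTime}}$-complete for nested UCQ views.*
5. *Under FDs and IDs together, CHECK-MGE is undecidable.*

The polynomial bound in item 1 holds for a degenerate reason: some MGE merely repeats part of the missing tuple. This is why we introduce GENERALIZE, which has no such shortcut.

| Ontology and constraints | Bound in [7] | This paper |
|---|---|---|
| $\mathcal O_I$, fixed $r\ge3$ | PTime | $\tilde O(m\,n^{r-1})$, exponent optimal under SETH |
| $\mathcal O_I$ | ExpTime | coNP-complete |
| $\mathcal O_{\mathbf S}$, FDs | 2ExpTime | PTime |
| $\mathcal O_{\mathbf S}$, UCQ or linearly nested views | 2ExpTime | $\Pi^P_3$-complete |
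| $\mathcal O_{\mathbf S}$, IDs | none | ExpTime-complete |
| $\mathcal O_{\mathbf S}$, nested views | none | $\mathrm P^{\mathrm{NExpTime}}$-complete |
| $\mathcal O_{\mathbf S}$, FDs and IDs | none | undecidable |

*Table 1: Complexity of CHECK-MGE for $L_{\mathbf S}$. Views may use comparisons.*

**More related work:** Our algorithm for $\mathcal O_I$ keeps the greedy strategy of [7]. It replaces their least upper bounds by maximal empty boxes, whose enumeration is well understood [1, 16, 18]. The lower bound splits the variables of a formula into blocks, as Pătraşcu and Williams do [20]. The link between maximal solutions and logarithmically many oracle calls is due to Chen and Toda [11].

For FDs, we replace a condition by all its immediate weakenings, in the spirit of the frontiers of ten Cate and Dalmau [8]. For IDs, we use a greatest-fixpoint argument of the kind found in [2]. Implication of *conditional* IDs is known to be ExpTime-complete in the presence of finite domains or comparisons [5, 10]. There the dependencies themselves carry conditions, whereas our lower bound uses ordinary IDs.

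Our reductions for views use case distinctions on an order as in [17], doubling of nested views as in [3], and a form of $\mathrm P^{\mathrm{NExpTime}}$ computations similar to that in [13].

**Outline:** Section 2 recalls the framework, and Section 3 gives two simplifications. Sections 4 and 5 prove Theorems 1.1 and 1.2, respectively.

## 2 Preliminaries

We take the densely ordered set of constants to be $\mathbb Q$. A schema consists of relation names, with their attributes listed explicitly, and integrity constraints. A finite set of facts is *legal* if it satisfies the constraints.

**Constraints.** FDs and IDs have their usual meaning. A *UCQ view* is a relation constrained to equal a union of conjunctive queries over the base relations. These queries may use constants and comparisons with constants, and each contains a relational atom. *Nested* views may refer acyclically to other views. They are *linearly nested* if each disjunct has at most one view atom. For all these constraints the empty instance is legal.

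**Concepts.** A *box* $B$ for a relation $R$ is a product of intervals $B[A]$, one for each attribute $A$. It *restricts* $A$ if $B[A]\neq\mathbb Q$. The selections of [7] are conjunctions of comparisons $=,<,>,\le,\ge$ with constants, so they are exactly the boxes. A *basic concept* is an expression
$$\langle R,A,B\rangle=\pi_A(\sigma_B(R)),\qquad\text{with extension}\quad \langle R,A,B\rangle^J=\{t_A: t\in R^J\cap B\}.$$
A *concept* of $L_{\mathbf S}$ is a finite conjunction of basic concepts and *nominals* $\{c\}$. The empty conjunction $\top$ has extension $\mathbb Q$.

We write $C\sqsubseteq_I D$ if $C^I\subseteq D^I$, and $C\sqsubseteq_{\mathbf S}D$ if $C^J\subseteq D^J$ for all legal $J$. These are the subsumption relations of $\mathcal O_I$ and $\mathcal O_{\mathbf S}$. We also say that $D$ is *above* $C$, and we compare tuples of concepts componentwise.

**Explanations.** A *why-not instance* consists of a schema, a legal instance $I$, an $m$-ary query $q$, the set $Ans=q(I)$ and a tuple $\bar a\notin Ans$. As in [7], $Ans$ is part of the input and is not recomputed.

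A tuple $E=(C_1,\dots,C_m)$ is an *explanation* if $C_1^I\times\dots\times C_m^I$ contains $\bar a$ and is disjoint from $Ans$. It is an *MGE* if no explanation is strictly above it.

**Definition 2.1.** Given a why-not instance,

- COMPUTE-ONE-MGE asks for an MGE;
- CHECK-MGE asks whether a given tuple $E$ is an MGE;
- GENERALIZE asks for an MGE above a given explanation $E$.

Being an explanation can be tested in time $\tilde O(n^2)$, so we assume it of $E$ in CHECK-MGE as well.

**Example 2.2.** Let Flights(airline, price, hours) have the rows (Aero, 100, 2), (Blue, 300, 6), (Cirrus, 300, 2) and (Dune, 100, 6), with names ordered alphabetically. Suppose that $Ans=\{\text{Blue}\}$ and that Aero is missing. The selections price $<300$ and hours $<6$ give explanations with extensions {Aero, Dune} and {Aero, Cirrus}. Both are MGEs w.r.t. $\mathcal O_I$, because a box containing the other three rows also contains the row of Blue. □

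**Complexity.** A search problem is in $\mathrm{FP}^{\mathrm{NP}}[\mathrm{wit},\log]$ if it can be solved in polynomial time with $O(\log n)$ calls to an NP oracle that supplies an arbitrary witness with each positive answer [6]. Hardness of a search problem refers to polynomial-time reductions that call it once and work with any solution returned. SETH [15] states that for every $\delta>0$ there is a $w$ such that $w$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\delta)v})$.

## 3 Simplifying Explanations

Let $K$ be the set of constants in the input. A *grid box* is a nonempty open box with endpoints in $K\cup\{\pm\infty\}$.

Every nonempty box can be *opened* to a grid box. Replace each interval by $(l,u)$, where $l$ and $u$ are the nearest elements of $K\cup\{\pm\infty\}$ that lie strictly below and strictly above all its points. This adds no element of $K$. Hence opening generalizes a basic concept w.r.t. $\sqsubseteq_{\mathbf S}$ without changing its extension in $I$.

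Call an explanation *small* if it has at most $|Ans|$ conjuncts in total, each a nominal $\{a_j\}$ or a basic concept with a grid box. Small explanations have polynomial size.

**Lemma 3.1.** *Above every explanation there is a small explanation, in both orders.*

*Proof.* For each $\bar t\in Ans$, keep one conjunct, in some position $j$, whose extension omits $t_j$. Delete all other conjuncts and open the remaining boxes. ∎

A concept $C$ *avoids* a set $F$ if $C^I\cap F=\emptyset$. In the *unary problem* we are given $F\subseteq K$, a constant $a\in K$, and a concept $C$ that avoids $F$ and has $a\in C^I$. We seek a concept above $C$ that is maximal among those avoiding $F$. If $F=\emptyset$, the answer is $\top$.

**Lemma 3.2.** *In both orders, GENERALIZE reduces to $m$ successive unary problems.*

*Proof.* For $j=1,\dots,m$, use the current concepts to form
$$F_j=\{t_j:\bar t\in Ans,\ t_i\in C_i^I\text{ for all }i\ne j\},$$
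and replace $C_j$ by a solution of the unary problem for $F_j$, $a_j$ and $C_j$. Each step yields an explanation.

Suppose that an explanation $E'$ is above the final tuple, strictly so in position $j$. The extensions of its other components contain those used to form $F_j$. Hence its $j$-th component avoids $F_j$, which contradicts the maximality of $C_j$. ∎

Finally, $E$ is an MGE exactly when it is equivalent to the output of GENERALIZE on $E$. So CHECK-MGE reduces to GENERALIZE and subsumption.

## 4 Explanations Relative to an Instance

### 4.1 The algorithm

A relation of arity $r$ can admit on the order of $n^{2r}$ inequivalent selections. We need only those that are maximal subject to excluding one constant.

We use the following result. For fixed $d$, a set of $s$ points in $\mathbb R^d$, no two sharing a coordinate, has $O(s^d)$ maximal open boxes that contain none of the points, and these can be listed in time $\tilde O(s^d)$ [1, 16, 18]. The case $d=1$ is trivial.

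For a relation $R$, an attribute $A$ and $b\in K$, the *$b$-rows* are the $t\in R^I$ with $t_A=b$.

**Lemma 4.1.** *Fix $r$, and suppose there are $s$ $b$-rows. In time $\tilde O(1+s^{r-1})$ one can compute a family $M(R,A,b)$ of $O(1+s^{r-1})$ grid boxes such that a nonempty box contains no $b$-row if and only if it lies inside a member of the family.*

*Proof.* If $s=0$, take the unrestricted box. Otherwise take the boxes $A<b$ and $A>b$, which account for all $B$ with $b\notin B[A]$. In the remaining members we leave $A$ unrestricted. It thus suffices to treat the set $P$ of $b$-rows projected onto the other $d\le r-1$ attributes. If $d=0$, no further member is needed.

Identify the elements of $K$ with their integer ranks. Perturb all coordinates in $P$ by less than $1/4$ so that they become distinct. List the maximal empty boxes, round their endpoints to the nearest integers, and discard the degenerate results.

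If a point of $P$ lay in a rounded box, it would have distance at least 1 from every side, so its perturbed copy would lie in the unrounded box. Hence the rounded boxes miss $P$. Conversely, take a box that misses $P$, open it, and shrink it by $1/4$ on every side. The result misses the perturbed points, so it lies in a listed box. The rounding of that box contains the box we started with. ∎

A *blocker for $b$* is a concept $\langle R,A,B\rangle$ with $B\in M(R,A,b)$. Let $F\ne\emptyset$. Call a set $Y$ *feasible* if it is contained in the extension of a concept avoiding $F$.

**Lemma 4.2.** *A set $Y$ with $|Y|\ge2$ is feasible if and only if every $b\in F$ has a blocker whose extension contains $Y$.*

*Proof.* A conjunction of such blockers shows that $Y$ is feasible. Conversely, a concept containing $Y$ has no nominal. If it avoids $F$, then each $b\in F$ is omitted by a basic conjunct, which enlarges to a blocker by Lemma 4.1. ∎

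> **Algorithm 1: Blocker Search** (unary problem for $\mathcal O_I$, $F\neq\emptyset$)
>
> 1. Compute all families $M(R,A,b)$. Declare *live* every pair $(b,e)$ in which $b\in F$ and $e$ is a blocker for $b$. Set $X:=\emptyset$.
> 2. To *accept* $c$ means to add $c$ to $X$ and delete all live pairs $(b,e)$ with $c\notin e^I$. Accept $a$.
> 3. Go through the $c\in K\setminus\{a\}$, starting with those in $C^I$. Accept $c$ if every $b\in F$ has a live pair $(b,e)$ with $c\in e^I$.
> 4. If $X=\{a\}$, return the nominal $\{a\}$. Otherwise return the conjunction of one live blocker for each $b\in F$.

*Proof of Theorem 1.1(1).* The live pairs are always those with $X\subseteq e^I$. By Lemma 4.2, step 3 accepts $c$ exactly when $X\cup\{c\}$ is feasible. Subsets of feasible sets are feasible, and a feasible set containing $a$ lies in $K$. So the final $X$ is a maximal feasible set containing $C^I$. The returned concept contains $X$ and avoids $F$, and therefore solves the unary problem.

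There are at most $n^2$ triples $(R,A,b)$, and their numbers of $b$-rows sum to at most $n$. Thus all families together have size $O(n^2+n^{r-1})=O(n^{r-1})$.

For each $(R,A)$, store every live pair $(b,\langle R,A,B\rangle)$ as a point whose coordinates are $b$ and the endpoints of $B$. A range tree on these points can be built in near-linear time [4]. With counters of undeleted points at its nodes, it supports deleting a point, and finding a point in a query box, in polylogarithmic time.

To test $c$, we ask, for each $b\in F$ and each occurrence of $c$ as $t_A$ in a row $t\in R^I$, whether a live box of $b$ for $(R,A)$ contains $t$. This takes at most $n^2$ range queries over the whole run.

To accept $c$, we use Lemma 4.1 again: $c\notin\langle R,A,B\rangle^I$ if and only if $B$ lies inside a member of $M(R,A,c)$. For each member we repeatedly find and delete a live box inside it, which is again a range query. Each member is processed at most once, and each pair is deleted at most once.

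The unary problem therefore takes time $\tilde O(n^{r-1})$, and Lemma 3.2 gives the bound for GENERALIZE. COMPUTE-ONE-MGE is the case $E=(\{a_1\},\dots,\{a_m\})$. For CHECK-MGE we compare the extensions of the input and the output. ∎

### 4.2 Matching lower bounds

A single reduction serves for both fixed and unbounded arity. Let $\varphi$ be a CNF formula with nonempty clauses $\gamma_1,\dots,\gamma_h$. Split its variables into $k\ge2$ blocks of equal size, adding dummy variables if needed. Number the assignments of each block $1,\dots,N$.

We define points of $\mathbb Q^k$, with coordinates indexed cyclically and all unmentioned coordinates equal to 0.

- For $1\le s\le N$, the point $u(i,s)$ has $s$ in coordinate $i$ and $s-N-1$ in coordinate $i+1$.
- For $1\le s<N$, the point $w(i,s)$ has $s+1$ in coordinate $i$ and $s-N-1$ in coordinate $i+1$.

Choose constants $N<a<b<c_1<\dots<c_h$. The relation $R$ has attributes $0,\dots,k$. Its rows are $(a,\bar0)$, all $(b,w(i,s))$, and all $(c_j,u(i,s))$ such that assignment $s$ of block $i$ makes a literal of $\gamma_j$ true. A unary relation $Q$ contains only $b$. The query is $Q(x)$, and the missing value is $a$.

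For an assignment $\alpha=(s_1,\dots,s_k)$, let $D_\alpha$ project $R$ onto attribute 0 after restricting each attribute $i\ge1$ to $[s_{i-1}-N-1,\ s_i]$, where $s_0=s_k$.

**Lemma 4.3.** *We have $D_\alpha^I=\{a\}\cup\{c_j:\alpha\models\gamma_j\}$. From any explanation $C$ one can compute, in polynomial time, an $\alpha$ with $C^I\subseteq D_\alpha^I$.*

*Proof.* On attributes $1,\dots,k$, the box of $D_\alpha$ contains $\bar0$. It contains $u(i,s)$ exactly when $s\le s_i$ and $s\ge s_i$. Containing $w(i,s)$ would require $s+1\le s_i\le s$. This proves the first claim.

If $C^I=\{a\}$, any $\alpha$ will do. Otherwise $C$ has no nominal. Since $a$ occurs only in attribute 0 of $R$, a conjunct omitting $b$ has the form $e=\langle R,0,B\rangle$, and $e^I$ contains $a$ and some $c_j$. Then $b\in B[0]$. So the remaining part $B'$ of $B$ contains $\bar0$ and no $w(i,s)$.

If $B'$ contained $u(i,s)$ and $u(i,s')$ with $s<s'$, it would contain $w(i,s)$. Hence for each $i$ it contains at most one point $u(i,s_i)$. Choose $s_i$ arbitrarily if it contains none. Then $C^I\subseteq e^I\subseteq D^I_\alpha$. ∎

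Call $\alpha$ *maximal* if the set of clauses it satisfies is maximal under inclusion. By the lemma, $D_\alpha$ is an MGE if and only if $\alpha$ is maximal, and every MGE yields a maximal assignment.

*Proof of Theorem 1.1(2) and (3).* If $\varphi$ is satisfiable, every maximal assignment satisfies it. So COMPUTE-ONE-MGE decides satisfiability, and GENERALIZE does too. For CHECK-MGE, apply the construction to $\neg y\wedge\bigwedge_j(\gamma_j\vee y)$ with a new variable $y$. An assignment with $y=1$ is maximal exactly when $\varphi$ is unsatisfiable.

For (2), take $k=r-1$. A formula of bounded width with $v$ variables gives $n\le2^{v/k}\,\mathrm{poly}(v)$. Time $O(n^{k-\varepsilon})$ would then decide satisfiability in time $2^{(1-\varepsilon/k)v}\,\mathrm{poly}(v)$, where we may assume $\varepsilon\le 1$. This contradicts SETH.

For (3), take blocks of one variable, which makes the reduction polynomial. Thus CHECK-MGE is coNP-hard. It is in coNP because, by Lemma 3.1, a strictly more general explanation can be taken to be small.

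Now consider a clocked machine that makes exactly $t=O(\log n)$ witness queries on every run. For each $\eta\in\{0,1\}^t$, build a CNF formula $\varphi_\eta$ describing the runs with answer string $\eta$ in which every positive answer has a valid witness. Use disjoint variables, and let $\varphi=\bigwedge_\eta\varphi_\eta$. A maximal assignment satisfies every satisfiable $\varphi_\eta$. The run that it encodes for the lexicographically largest such $\eta$ is correct, since a wrong negative answer could be corrected to give a larger $\eta$. This proves hardness of the two search problems.

For membership, pick a constant $*\notin K$ and give an explanation the weight $\sum_j|C_j^I\cap(K\cup\{*\})|$. Each extension is $\mathbb Q$ or a subset of $K$, so strict generalization increases the weight. Binary search finds a small explanation of maximum weight above $E$ with $O(\log n)$ witness queries. By Lemma 3.1 it is an MGE. ∎

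## 5 Explanations Relative to a Schema

In this section $\sqsubseteq$ means $\sqsubseteq_{\mathbf S}$.

### 5.1 General upper bounds

*Proof of Theorem 1.2(1).* Starting from $E$, go once through the exponentially many small explanations. Move to the one under consideration whenever it is above the current one. Any small explanation above the final tuple was adopted when its turn came, so it is equivalent to the final tuple. By Lemma 3.1 the final tuple is an MGE. This solves GENERALIZE in exponential time, and hence the other two problems.

Now let the empty instance be legal. If $\{a\}\sqsubseteq D$, then $D$ holds of $a$ in the empty instance, so $D$ is equivalent to $\{a\}$ or $\top$. The unary problem for $C=\{a\}$ is therefore solved by $\top$ if $F=\emptyset$, and by $\{a\}$ otherwise. Apply Lemma 3.2 to the tuple of nominals. ∎

In particular, the tuple of nominals is a least explanation for $\mathcal O_I$ but in general not for $\mathcal O_{\mathbf S}$, contrary to a remark in [7, Example 4.9].

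### 5.2 Functional dependencies

Under FDs, conjuncts interact because they may be forced to describe the same row. We remove this interaction by opening all boxes and splitting them into independent parts. Let $A^+$ and $\emptyset^+$ denote the closures of $\{A\}$ and $\emptyset$ under the FDs of the relation in question.

**Definition 5.1.** A *feature* is a condition on a value $x$, of one of three kinds:

- a *bound* $x\in H$, where $H$ is a half-line;
- a *shared* feature $\langle R,A,B\rangle$, where $B$ restricts one attribute of $A^+\setminus\{A\}$ to a half-line and restricts nothing else;
- a *private* feature $\langle R,A,B\rangle$, where $B$ restricts no attribute of $A^+$.

The last two kinds are *relational*, with *group* $(R,A)$. Write $f\preceq g$ if both are bounds and the half-line of $f$ lies in that of $g$, or if both have the same group and the box of $f$ lies in that of $g$.

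In a legal instance, rows with the same $A$-value agree on $A^+$. So every basic concept is equivalent to a conjunction of one private feature and at most $2r$ bounds and shared features. Conversely, a finite set $\Phi$ of features with a relational member defines a concept $C_\Phi$: attach the bounds to the projected attribute of that member.

A *grid feature* has nonempty open intervals with endpoints in $K\cup\{\pm\infty\}$. It is *tame* if it holds of $a$ in $I$ and neither projects onto nor restricts an attribute of $\emptyset^+$.

**Lemma 5.2.** *Let $\Phi$ be a set of tame features. Over legal instances, $\Phi$ entails no nominal, and it entails a feature $g$ if and only if $f\preceq g$ for some $f\in\Phi$.*

*Proof.* Sufficiency is clear. For the rest, choose $x$ within the bounds of $\Phi$, and create one row for each relational $\langle R,A,B\rangle\in\Phi$:

- attribute $A$ gets the value $x$;
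- each attribute of $\emptyset^+$ gets a value common to all rows of $R$;
- each other attribute of $A^+$ gets a value common to the group and satisfying its shared features;
- each remaining attribute $A'$ gets its own value in $B[A']$.

Every value ranges over an open interval, which is nonempty because $\Phi$ holds of $a$ in the legal instance $I$. So all these values can be chosen distinct. Two distinct rows of $R$ then agree exactly on $A^+$ if both belong to group $(R,A)$, and exactly on $\emptyset^+$ if their groups differ. Both sets are closed, so the FDs hold. Moreover $x$ satisfies $\Phi$. Since $x$ has infinitely many possible values, no nominal is entailed.

Suppose that no $f\in\Phi$ has $f\preceq g$. We use two facts. A nonempty finite intersection of half-lines lies in a half-line only if one of them does. An open interval that is not contained in a given interval has infinitely many points outside it. The second fact keeps the following choices compatible with distinctness.

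If $g$ is a bound, choose $x$ to violate it. Otherwise only the rows of the group of $g$ have $x$ in the attribute projected by $g$. If $g$ is shared, choose the common value of its restricted attribute outside its half-line. If $g$ is private, each $f$ in its group has an attribute on which the interval of $f$ is not contained in that of $g$. This attribute is outside $A^+$, so we can give the row of $f$ a value there that violates $g$. In every case $g$ fails at $x$. ∎

Call a set of features *good* if it has a relational member and every $b\in F$ violates one of its members in $I$. Let ${\uparrow}\Phi$ be the set of grid features that are $\succeq$ some member of $\Phi$. If $\Psi\subseteq{\uparrow}\Phi$ and $\Psi$ is good, then $\Phi$ is good. If $\Phi$ consists of tame features, so does ${\uparrow}\Phi$.

The *rank* of a grid feature is the number of elements of $K$ in its intervals, summed over the intervals. Let $\mathrm{succ}(f)$ consist of the features obtained by moving one finite endpoint of $f$ outward to the next element of $K\cup\{\pm\infty\}$. There are at most $2r$ of them, and their rank exceeds that of $f$ by one. Every grid feature strictly above $f$ lies in ${\uparrow}\mathrm{succ}(f)$.

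> **Algorithm 2: Rank Sweep** (input: a good set $\Phi$ of tame features)
>
> For $i=0,\dots,r|K|$:
>
> 1. Shrink $\Phi$ to a good subset with at most $|F|+1$ members.
> 2. For each $f\in\Phi$ of rank $i$, replace $\Phi$ by $(\Phi\setminus\{f\})\cup\mathrm{succ}(f)$ if that set is good.
>
> Return $C_\Phi$.

*Proof of Theorem 1.2(2).* We solve the unary problem for $F\neq\emptyset$. If $C$ has a nominal, return $\{a\}$, which is maximal by Section 5.1.

If $C$ has a conjunct $\langle R,A,B\rangle$ with $A\in\emptyset^+$, return $\pi_A(R)$. Its extension in $I$ is $\{a\}$. All one-row instances are legal, so it entails no nominal and no basic concept other than itself. Hence it is maximal.

Otherwise, drop all restrictions on attributes in $\emptyset^+$. They hold for some row of their relation in $I$, and hence for all rows, so the extension is unchanged. Open the boxes, split the conjuncts into features, and run Algorithm 2. Step 1 keeps $\Phi$ of polynomial size, so this takes polynomial time. The set $\Phi$ stays good and ${\uparrow}\Phi$ never grows. So, for the final set $\Psi$, the concept $C_\Psi$ is above $C$ and avoids $F$.

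Let $C'\sqsupseteq C_\Psi$ avoid $F$. By Lemma 5.2 it has no nominal. Opening and splitting it gives a good set $\Psi'$ of grid features, and $\Psi'\subseteq{\uparrow}\Psi$ by the same lemma.

Suppose that $f\in\Psi\setminus\Psi'$. Round $i$ adds only features of rank $i+1$, so $f$ was tested in the round of its rank, and the test failed. But for the set $\Phi$ current at that time,
$$\Psi'\subseteq({\uparrow}\Phi)\setminus\{f\}\subseteq{\uparrow}\big((\Phi\setminus\{f\})\cup\mathrm{succ}(f)\big),$$
so the test must have succeeded. Therefore $\Psi\subseteq\Psi'$ and $C'\sqsubseteq C_\Psi$, which proves maximality.

Lemma 3.2 now solves GENERALIZE. For each kind of output we have described its consequences, in the last case by Lemma 5.2. So equivalence with the input can be tested in polynomial time, which solves CHECK-MGE. ∎

### 5.3 Inclusion dependencies

Let $\mathcal A$ consist of the nominals over $K$ and the basic concepts with finite endpoints in $K$. There are $n^{O(r)}$ of them. Let $U$ consist of $K$ and two points from each open interval into which $K$ cuts $\mathbb Q$.

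For $x\in U$ and $d\in\mathcal A$ with $d\ne\{x\}$, let $G_{x,d}$ be the largest legal instance over $U$ in which $x$ is not in $d$. It can be computed in time $n^{O(r)}$. Start with all facts over $U$ except those witnessing that $x$ is in $d$, and repeatedly delete facts that violate an ID. A fact that belongs to some legal subinstance is never deleted.

**Lemma 5.3.** *Let $C$ be a conjunction of members of $\mathcal A$, and let $d\in\mathcal A$. Then $C\not\sqsubseteq d$ if and only if $x\in C^{G_{x,d}}$ for some $x\in U$ with $d\ne\{x\}$.*

*Proof.* Sufficiency is clear. Conversely, let $J$ be legal with $x_0\in C^J\setminus d^J$. Define a map $h$ that fixes $K$. If $x_0\notin K$, it sends $x_0$ to the first chosen point of its interval. It sends every other value outside $K$ to the second point of its interval.

IDs are preserved under images, so $h(J)$ is legal. The map preserves all comparisons with $K$, and only $x_0$ is sent to $x=h(x_0)$. Thus $x\in C^{h(J)}\setminus d^{h(J)}$. It follows that $h(J)\subseteq G_{x,d}$, and concepts are monotone in the instance. ∎

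*Proof of Theorem 1.2(3), upper bounds.* Lemma 5.3 decides subsumption, one conjunct of the right-hand side at a time.

For the unary problem, start with $\Theta=\{e\in\mathcal A:C\sqsubseteq e\}$. For $d\in\Theta$ and $x\in U$ with $d\neq\{x\}$, put
$$\Theta_{x,d}=\{e\in\Theta:x\in e^{G_{x,d}}\}.$$
While some $\sqcap\Theta_{x,d}$ avoids $F$, replace $\Theta$ by that set. Each step removes $d$, so there are at most $|\mathcal A|$ steps. Since $G_{x,d}$ is legal, $\Theta$ always contains all its consequences in $\mathcal A$.

Suppose that at the end some $C'$ strictly above $\sqcap\Theta$ avoids $F$. After opening, its conjuncts lie in $\mathcal A$, and hence in $\Theta$. Some $d\in\Theta$ has $C'\not\sqsubseteq d$. By Lemma 5.3, some $\Theta_{x,d}$ contains every conjunct of $C'$, so the loop would have continued. Thus $\sqcap\Theta$ is maximal. The bounds for GENERALIZE and CHECK-MGE follow by Section 3. ∎

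For the lower bounds we use the following problem. Let $\varphi(\bar z,\bar y,\bar y',\bar w)$ be a 3-CNF formula with $|\bar z|=|\bar y|=|\bar y'|=\ell$, in which no clause repeats a variable. A *support* is a nonempty set $Z\subseteq\{0,1\}^\ell$ such that for every $\bar z\in Z$, the formula is satisfied by $\bar z$ together with some $\bar y,\bar y'\in Z$ and some $\bar w$.

**Lemma 5.4.** *Deciding whether a support exists is ExpTime-hard.*

*Proof.* ExpTime equals alternating polynomial space [9]. Take such a machine, with binary branching and an exponential time bound, and fix an input. Let $\bar z$ encode a configuration and a step counter that may not overflow. Using $\bar w$ for the gates of a circuit, let $\varphi$ state that one of the following holds:

- $\bar z$ is universal, and $\bar y,\bar y'$ are its two successors with the counter incremented;
- $\bar z$ is existential, and $\bar y=\bar y'$ is a successor with the counter incremented;
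- $\bar z$ is halting and accepting, and $\bar y=\bar y'$ is the initial configuration with counter 0.

An accepting computation tree gives a support. Conversely, by downward induction on the counter, the machine accepts from every member of a support. Following successors leads to a halting member, so the initial configuration is a member. ∎

*Proof of Theorem 1.2(3), lower bounds.* The relation $R$ has an attribute 0, six padding attributes $\bar f=f_1,f_2,f_3$ and $\bar t=t_1,t_2,t_3$, and one attribute for each variable of $\varphi$. The relation $S$ has attributes $0,\dots,6$. The IDs are
$$R[0,\bar f,\bar t,\bar y]\subseteq R[0,\bar f,\bar t,\bar z],\qquad R[0,\bar f,\bar t,\bar y']\subseteq R[0,\bar f,\bar t,\bar z],$$
and, for each clause, $R[0,\bar u,\bar v]\subseteq S[0,\dots,6]$. Here $\bar u$ lists the positive variables of the clause, padded to length three with distinct $f_i$. Likewise $\bar v$ lists the negated variables, padded with distinct $t_i$. With comparisons read componentwise, put
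$$C=\pi_0\big(\sigma_{\bar f<1,\ \bar t>0}(R)\big),\qquad D=\big\langle S,\,0,\ \mathbb Q\times(-\infty,1)^3\times(0,\infty)^3\big\rangle.$$

*Subsumption.* We claim that $C\not\sqsubseteq D$ if and only if $\varphi$ has a support. Given a support, fix $x$. For each member, create an $R$-row that begins with $(x,0,0,0,1,1,1)$ and continues with a witnessing assignment. Let $S$ consist of the required projections. This instance is legal. Since all clauses are satisfied, $x$ is in $C$ but not in $D$.

Conversely, let $x\in C^J\setminus D^J$ with $J$ legal. Consider the rows witnessing $x\in C^J$, and read a value as true when it is at least 1. The projection of such a row for a clause has an entry $\ge1$ in $\bar u$ or an entry $\le0$ in $\bar v$. That entry is not padding, so the clause is satisfied. By the first two IDs, the $\bar z$-parts of these rows form a support.

*Explanations.* Let $a=2$ and $b=3$. Add a unary relation $Q=\{b\}$, with query $Q(x)$ and missing value $a$. Call $(0,0,0,1,1,1)$ the *standard* padding. The relation $R^I$ has seven rows:

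- one row for $a$, with standard padding and all variables 0;
- for each $i$, a row for $b$ with $f_i$ changed to 1 and all variables 1;
- for each $i$, a row for $b$ with $t_i$ changed to 0 and all variables 0.

Let $S^I=(\{a,b\}\times\{0,1\}^6)\setminus\{(b,0,0,0,1,1,1)\}$. Each $R$-row is its own witness for the first two IDs. Each list $\bar u$ contains a variable or all of $\bar f$, and each $\bar v$ contains a variable or all of $\bar t$. So the omitted $S$-row is never required, and $I$ is legal. Both $C$ and $D$ are explanations.

Take an explanation above $C$, and let $e$ be a conjunct of it that omits $b$. Any single row in the box of $C$ whose variable attributes share one value forms a legal instance together with its projections. Hence $e$ is a basic concept on $R$ or $S$ that does not restrict attribute 0. It projects onto attribute 0 because $a\in e^I$. There are two cases.

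- If $e$ is on $R$, its box contains all those single rows, and so contains the box of $C$. It omits the six rows for $b$, so it equals that box. Thus $e=C$.
- If $e$ is on $S$, then on attributes $1,\dots,6$ its box meets $\{0,1\}^6$ exactly in $(0,0,0,1,1,1)$. Thus $C\sqsubseteq e\sqsubseteq D$.

If $C\not\sqsubseteq D$, only the first case can occur, and $C$ is an MGE. If $C\sqsubseteq D$, the subsumption is strict, since a lone $S$-fact is legal. Then $C$ is not an MGE, and every MGE above it falls under the second case. So CHECK-MGE decides whether $C\sqsubseteq D$, and so does an inspection of the output of GENERALIZE. ∎

### 5.4 View definitions

We first show that CHECK-MGE can express a choice among exponentially many strict query containments.

Let $G$ be a satisfiable Boolean UCQ, and let $\psi(\bar p,\bar p')$ be a UCQ of arity $2k$, both over a schema with views. For $\alpha\in\{0,1\}^k$, let $B_\alpha$ be the box that requires $p_i<1$ when $\alpha_i=0$, and $p'_i<1$ when $\alpha_i=1$. Let $\psi_\alpha$ be the Boolean query stating that $\psi$ has an answer in $B_\alpha$. Among Boolean tuples with $p_i'=1-p_i$ for all $i$, the box $B_\alpha$ contains exactly the one with $\bar p=\alpha$.

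**Lemma 5.5.** *In polynomial time one can construct a why-not instance and an explanation $C$ that fails to be an MGE if and only if $G\subsetneq\psi_\alpha$ for some $\alpha$. If the given schema has no views, the new views are not nested.*

*Proof.* Let $o_0=\bar0$. For $1\le i\le k$, let $o_i$ have 1 in positions $p_i,p'_i$ and 0 elsewhere. Add base relations $X,W,Q$ and the views
$$P(x)\leftrightarrow W(x,\bar0)\vee(X(x)\wedge G),$$
$$V(x,\bar v)\leftrightarrow\bigvee_{i=0}^k\big(W(x,\bar v)\wedge\bar v=o_i\big)\vee\big(X(x)\wedge\psi(\bar v)\big).$$
The base facts of $I$ are $W(a,o_0)$, $Q(b)$ and $W(b,o_i)$ for $i\ge1$, where $a=2$ and $b=3$. The query is $Q(x)$ and the missing value is $a$. Then $C=\pi_1(P)$ and all $D_\alpha=\langle V,1,\mathbb Q\times B_\alpha\rangle$ are explanations.

Take an explanation above $C$ and a conjunct $e$ of it that omits $b$. For every $x$, the instance with the single base fact $W(x,\bar0)$ has $x$ in $C$. So $e$ is a basic concept on $P$, $V$ or $W$ that projects onto the first attribute and does not restrict it. It is not on $W$, because $G$ is satisfiable. If it is on $P$, it equals $C$.

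If $e$ is on $V$, the rest of its box contains $o_0$ and no other $o_i$. For each $i$, the interval for $p_i$ or the one for $p_i'$ then contains 0 but not 1. Hence $e\sqsubseteq D_\alpha$ for some $\alpha$.

Consequently, $C$ fails to be an MGE exactly when some $D_\alpha$ is strictly above it. In a legal instance, $C$ holds of $x$ if and only if $W(x,\bar0)\vee(X(x)\wedge G)$ holds. The same is true of $D_\alpha$ with $\psi_\alpha$ in place of $G$. So $C$ and $D_\alpha$ compare exactly as $G$ and $\psi_\alpha$ do. ∎

**Encoding circuits.** Let $\Gamma^\tau(\bar p,\bar z)$ be a circuit made of constants, NAND gates and oracle gates for a function $\tau:\{0,1\}^\ell\to\{0,1\}$. Using base relations $N$ and $T$, abbreviate
$$\mathrm{Def}(\bar u):=\exists v.\ T(\bar u,v,0,1)\wedge T(\bar u,1,v,0),$$
$$\mathrm{Val}(\bar u,y):=\exists s,t.\ T(\bar u,s,t,y)\wedge s>0\wedge t\le0.$$
Let $\mathrm{Full}$ state that $N$ contains the four rows of the NAND table and that $\mathrm{Def}(\bar u)$ holds for all $\bar u\in\{0,1\}^\ell$. Let $\mathrm{Hit}(\bar p)$ be the conjunctive query with one $N$-atom per NAND gate and one copy of Val per oracle gate. In it the output is set to 1, and all other wires except $\bar p$ are existentially quantified.

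The condition $\mathrm{Def}(\bar u)$ implies $\mathrm{Val}(\bar u,1)$ if $v>0$, and $\mathrm{Val}(\bar u,0)$ otherwise. So in every model of Full, Val contains the graph of some $\tau$. Conversely, choosing $v=\tau(\bar u)$ gives a model $J_\tau$ of Full in which $N$ is exactly the NAND table and Val is exactly the graph of $\tau$. Therefore
$$\mathrm{Full}\subseteq\mathrm{Hit}(\alpha)\iff\forall\tau\,\exists\bar z.\ \Gamma^\tau(\alpha,\bar z)=1,\tag{1}$$
and if the containment fails, it fails in some $J_\tau$.

*Proof of Theorem 1.2(4).* By Lemma 3.1, the complement of CHECK-MGE is in NP with a subsumption oracle. By [7, Table 1], subsumption is in $\Pi^P_2$ for UCQ views and linearly nested views, and in coNExpTime for nested views. Since $\mathrm{NP}^{\mathrm{NExpTime}}=\mathrm P^{\mathrm{NExpTime}}$ [14], the upper bounds follow.

*UCQ views.* Deciding $\exists\alpha\,\forall\tau\,\exists\bar z.\ \Gamma^\tau(\alpha,\bar z)=1$ is $\Sigma^P_3$-hard when $2^\ell$ is polynomial, because $\tau$ is then just a block of universal variables. In this case Full is a conjunctive query of polynomial size. With a new base relation $Y$, take
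$$G=\mathrm{Full},\qquad\psi=Y(\bar p,\bar p')\vee\Big(\mathrm{Hit}(\bar p)\wedge\bigwedge_iN(p_i,p_i,p_i')\Big).$$
The disjunct $Y$ ensures that $\psi_\alpha\not\subseteq G$. In a model of Full, $\mathrm{Hit}(\alpha)$ implies $\psi_\alpha$, and in each $J_\tau$ the two are equivalent. So $G\subseteq\psi_\alpha$ is equivalent to the condition in (1), and Lemma 5.5 gives $\Pi^P_3$-hardness. This also covers linearly nested views.

*Nested views.* Let $L\in\mathrm P^{\mathrm{NExpTime}}$ be decided by a clocked machine that makes exactly $k$ queries on input $w$. Consider its run with answer string $\alpha$. Put $(w,\alpha)\in L_1$ if some negative answer is wrong. Put $(w,\alpha)\in L_2$ if the run accepts and all positive answers are right. Both languages are in NExpTime, and $w\in L$ if and only if $(w,\alpha)\in L_2\setminus L_1$ for some $\alpha$.

Satisfiability of 3-CNF formulas whose clauses are described by a circuit is NExpTime-complete [19]. Let $\Gamma_j^\tau(\alpha,\bar z)$ carry out the reduction of $L_j$ to this problem on $(w,\alpha)$, and test whether the assignment $\tau$ falsifies clause number $\bar z$. This circuit can be built from $w$ in polynomial time. Using disjoint relations for $j=1,2$, (1) gives
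$$\mathrm{Full}_j\subseteq\mathrm{Hit}_j(\alpha)\iff(w,\alpha)\notin L_j.$$
Now $\ell$ is polynomial, but each $\mathrm{Full}_j$ has a short nested definition. Put $H_\ell(\bar u)\leftrightarrow\mathrm{Def}(\bar u)$ and $H_i(\bar u)\leftrightarrow H_{i+1}(\bar u,0)\wedge H_{i+1}(\bar u,1)$, and use $H_1(0)\wedge H_1(1)$.

Take new base relations $Y$ and $Z$. Let $\beta=Z(0,1)\wedge Z(1,0)$, and let the view Bit be $Z\cap\{(0,1),(1,0)\}$. Put $G'=\exists\bar p.\ Y(\bar p)\wedge\mathrm{Hit}_2(\bar p)$ and
$$G=\beta\wedge(\mathrm{Full}_1\vee G'),$$
$$\psi=\beta\wedge\bigwedge_i\mathrm{Bit}(p_i,p_i')\wedge\Big((\mathrm{Full}_1\wedge\mathrm{Hit}_1(\bar p))\vee G'\vee(\mathrm{Full}_2\wedge Y(\bar p))\Big).$$
Then $\psi_\alpha$ is equivalent to $\beta\wedge\big((\mathrm{Full}_1\wedge\mathrm{Hit}_1(\alpha))\vee G'\vee(\mathrm{Full}_2\wedge Y(\alpha))\big)$.

If $(w,\alpha)\notin L_1$, then $G\subseteq\psi_\alpha$. Otherwise some $J_\tau$ over the first set of relations, together with the facts of $\beta$, is a counterexample.

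If $(w,\alpha)\notin L_2$, then $\psi_\alpha\subseteq G$. Otherwise some $J_\tau$ over the second set of relations, together with the facts of $\beta$ and $Y(\alpha)$, is a counterexample.

Thus $G\subsetneq\psi_\alpha$ exactly when $(w,\alpha)\in L_2\setminus L_1$. Hardness follows from Lemma 5.5, since $\mathrm P^{\mathrm{NExpTime}}$ is closed under complement. ∎

### 5.5 Functional and inclusion dependencies together

*Proof of Theorem 1.2(5).* Under FDs and IDs, subsumption is undecidable for concepts without selection and intersection [7, Table 1]; see also [12]. The cases involving $\top$ or a nominal are trivial, so $\pi_A(R)\sqsubseteq\pi_{A'}(S)$ is undecidable.

We may assume that all FDs have nonempty left-hand sides. To achieve this, add a new attribute to every relation, to both sides of every ID, and to the left-hand side of every FD. An instance is then legal exactly when, for each value of the new attribute, the rows with that value form a legal instance of the old schema. So the subsumption is unaffected.

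Add unary relations $P,Q$ and the ID $P[1]\subseteq R[A]$. Let $I$ contain $P(a)$, $Q(b)$, and the all-$a$ and all-$b$ rows in every other relation, where $a\neq b$. The query is $Q(x)$ and the missing value is $a$.

Both $I$ and $I\cup\{P(b)\}$ are legal. Hence a conjunct that is entailed by $\pi_1(P)$ and omits $b$ in $I$ must be on $P$. It is unrestricted, because for every $x$ the instance with the all-$x$ row in each relation is legal. So $\pi_1(P)$ is an MGE.

It follows that the explanation $\pi_1(P)\sqcap\pi_{A'}(S)$ is an MGE if and only if $\pi_1(P)\sqsubseteq\pi_{A'}(S)$. This holds if and only if $\pi_A(R)\sqsubseteq\pi_{A'}(S)$. ∎

## 6 Conclusion

The two derived ontologies behave differently from what the earlier bounds suggested. Relative to an instance, finding an MGE contains a maximal satisfiability problem, and under SETH each further attribute costs a factor of $n$. Relative to a schema with FDs only, generalization takes polynomial time at every arity, while IDs and views make it hard even to recognize an MGE.

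We have not determined the exact complexity of GENERALIZE for views, or whether it is computable under FDs and IDs together. For $\mathcal O_I$, it remains open whether the factor $m$ can be removed, and what the best exponent is for binary schemas.
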